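# Decentralized Navigation of Fully Actuated Uncertain Agents with Mutual Links from All Feasible Initial Conditions Using Model Predictive Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the navigation of fully actuated second-order Lagrangian agents, with bounded inputs and disturbances, among unknown spherical obstacles in a bounded subset of $\mathbb R^3$. The agents have labels, a common clock and exact measurements of limited range. They must avoid collisions and preserve prescribed mutual links, whose graph may be disconnected. We construct a deterministic decentralized predictive controller that brings all agents exactly to their goals, in finite time, from every feasible initial condition at rest. It works with any prediction horizon, using one-bit messages and continuous-time feedback of each agent's own state. The disturbance bound must lie strictly below the acceleration that the actuators can produce at rest, in every direction and at every configuration. For rigid bodies in uniform gravity this threshold cannot be raised. With longer messages, a known team size and a known bound on the number of obstacles, the travel time is within a polynomial factor of that of the best centralized plan moving one agent at a time, up to a fixed reorientation time. We also show that no such controller exists in general if links may be one-way.

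## 1. Introduction

A team of robots sharing a workspace often has to reach assigned positions while keeping clear of obstacles, avoiding collisions and preserving communication links. Each robot sees only its surroundings. Safety can be checked locally, but arrival cannot: a robot may have to leave its goal to make way for another that it has never seen. This paper concerns controllers that guarantee arrival whenever arrival is possible.

Filotheou, Nikou and Dimarogonas [1, Problem 1] asked for such a controller for uncertain Lagrangian agents with saturated inputs. They proposed a Decentralized Nonlinear Model Predictive Controller (DNMPC). Their Theorem 1 asserts convergence to a terminal neighborhood of the goal. It assumes suitable terminal ingredients, feasibility of the optimal control problems at time zero, and the disturbance bound

$$
\bar w_i\le \frac{(\varepsilon_{\Psi_i}-\varepsilon_{\Omega_i})L_{g_i}}{L_{V_i}(e^{L_{g_i}h}-1)}\;e^{-L_{g_i}(T_p-h)}. \tag{1}
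$$

Here $h$ is the sampling period, $T_p$ is the horizon, and the other symbols are Lipschitz constants and levels of terminal sets. Initial feasibility forces the horizon to cover the whole journey to the terminal set, while (1) decays exponentially with the horizon. The problem posed in [1], exact convergence from all feasible initial conditions, is therefore not settled there.

Later predictive schemes improve on different parts of this result. The scheme in [2] keeps each agent in a tube around a nominal trajectory. In [3], convergence under connectivity constraints is proved for horizons long enough to reach the reference. The artificial references of [4] permit short horizons, under structural conditions on the cooperative objective and with a communication graph containing all coupled pairs. Recursive feasibility and safety under local information are established in [5, 6, 7], together with a Lyapunov-type decrease in [7]. In [8], robots negotiate a near-optimal solution of a given finite-horizon joint problem.

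Completeness has also been studied in path finding. The method of [9] requires a special infrastructure of endpoints. The method of [10] allows limited communication range, but works on a known grid and assumes that goals are safe resting places. To our knowledge, no earlier result guarantees arrival from every feasible initial condition when the obstacles are unknown and the agents need not be within communication reach of each other.

This paper solves the problem of [1] when links are mutual and the actuators dominate the disturbance in the sense of (4) below.

1. Theorem 1 gives exact arrival in finite time from every feasible initial condition, for any horizon. No initial feasibility of an optimization problem is assumed, and the disturbance condition does not involve the horizon. One bit replaces the exchange of predicted trajectories.
2. Theorem 2 bounds the travel time by a polynomial factor times that of the best centralized sequential plan, up to a fixed reorientation time. It uses longer messages, the team size and a bound on the number of obstacles.
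3. Both theorems use continuous-time feedback of each agent's own state. Corollary 1 treats sampled feedback, as used in [1]. With exchanged nominal positions and small enough $h$, the final error is $O(h)$.
4. Propositions 1 and 2 show that the disturbance threshold is sharp for rigid bodies in uniform gravity, and that mutual links are needed.

The main idea is to rehearse a motion and then undo it. Replaying the rehearsal reproduces the same encounters, so these encounters form a reliable network among agents that are otherwise out of range. The agents use this network to agree before making a lasting move.

Several ingredients are known. The disturbance is rejected by an integral sliding mode, combined with predictive control as in [11]. The agreement step adapts echo algorithms [12] and two-phase commit [13]. Enumeration of rational routes with backtracking appears in rendezvous theory [14], and transport of messages by motion in [15]. The second protocol merges groups on conflict, as in [16], and plans as if unexplored space were free, as in [17].

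Section 2 fixes the notation and Section 3 states the problem. Section 4 presents the controllers and the main results, and Section 5 examines their hypotheses. Section 6 concludes. The proofs are in the appendices and use no result of [1].

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathcal B(c,r)$ for a closed ball, and $[a,b]$ for a line segment. The set $\operatorname{Sgn}(\sigma)$ is $\{\sigma/\|\sigma\|\}$ if $\sigma\ne0$, and the closed unit ball if $\sigma=0$. Solutions of differential inclusions are absolutely continuous and satisfy the inclusion almost everywhere.

Euler angles $q=(\phi,\theta,\psi)$ range over $\mathcal T=(-\pi,\pi)\times(-\frac\pi2,\frac\pi2)\times(-\pi,\pi)$, a convex set of diameter $3\pi$. The Euler-angle Jacobian $J(q)$ is given by

$$
J^{-1}(q)=\operatorname{diag}(I_3,H(q)),\qquad
H(q)=\begin{bmatrix}1&0&-\sin\theta\\0&\cos\phi&\sin\phi\cos\theta\\0&-\sin\phi&\cos\phi\cos\theta\end{bmatrix}.
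$$

**Property 1.** We have $\|J^{-1}(q)\|\le\sqrt2$. Along any differentiable curve $x=(p,q)$ in $\mathbb R^3\times\mathcal T$, we have $\|(\frac{d}{dt}J^{-1})\dot x\|\le\sqrt2\,\|\dot q\|^2$.

*Proof.* See Appendix A.

## 3. Problem Formulation

### 3.1 System Model

Agents $i\in\mathcal V=\{1,\dots,N\}$, with $N\ge2$, move in the workspace $W=\mathcal B(p_W,r_W)$. It contains static obstacles $\mathcal B(o_\ell,r_{O_\ell})$, $\ell\in\mathcal L=\{1,\dots,L\}$. Agent $i$ occupies $\mathcal B(p_i,r_i)$ and has configuration $x_i=(p_i,q_i)$, velocity $v_i\in\mathbb R^6$ and state $z_i=(x_i,v_i)$. As in [1],

$$
\dot x_i=J(q_i)v_i,\qquad \dot v_i=M_i^{-1}(x_i)\,[u_i-g_i(x_i)]-c_i(z_i)+w_i. \tag{2}
$$

Here $M_i$ is the positive definite inertia matrix, $g_i$ is the gravity vector, and $c_i=M_i^{-1}C_iv_i$ is the Coriolis acceleration. The input must satisfy $\|u_i\|\le\bar u_i$. The disturbance is any measurable signal with $\|w_i\|\le\bar w_i$, possibly generated by the state.

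**Assumption 1** (Regularity). The maps $M_i,g_i,c_i$ are locally Lipschitz. There is a constant $\bar c_i$ with $\|c_i(x,v)\|\le\bar c_i\|v\|$ for $x\in W\times\mathcal T$ and $\|v\|\le1$.

This follows from the Lipschitz inequality assumed in [1], since $c_i(x,0)=0$.

**Assumption 2** (Measurements). The agents share a clock and an inertial frame. Agent $i$ knows $W$ and its own index, parameters, state and goal. It obtains further information only as follows.

1. If $\|p_i-p_j\|<d_i$, it reads $j,r_j,d_j,p_j$ and receives the messages of agent $j$ without delay.
2. If $\|p_i-o_\ell\|<b_i+r_{O_\ell}$, it *detects* obstacle $\ell$ and learns its center and radius.

The ranges satisfy $b_i>r_i$ and $d_i>\max_{j\ne l}(r_j+r_l)$.

Put $d_{ij}=\min\{d_i,d_j\}$. Agents $i$ and $j$ *meet* when $\|p_i-p_j\|<d_{ij}$. Both then know this, and each hears the other.

**Assumption 3** (Initial conditions and links). The agents start at rest. Each knows a fixed set $\mathcal N_i$ of neighbors, and links are mutual: $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

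In [1], $\mathcal N_i$ consists of the agents within distance $d_i$ at time zero. These links are mutual, for example, when the ranges are equal. We allow the graph of links to be disconnected or empty.

### 3.2 Objectives

The *free set* $\mathcal F\subset\mathbb R^{3N}$ is the open set of all $p=(p_1,\dots,p_N)$ such that, for every $i$,

$$
\begin{aligned}
&\|p_i-p_j\|>r_i+r_j\quad(j\ne i), &&\|p_i-p_j\|<d_{ij}\quad(j\in\mathcal N_i),\\
&\|p_i-o_\ell\|>r_i+r_{O_\ell}\quad(\ell\in\mathcal L), &&\|p_i-p_W\|<r_W-r_i.
\end{aligned}\tag{3}
$$

Agent $i$ has a goal $x_{i,\rm des}=(p_{i,\rm des},q_{i,\rm des})$ and an error $e_i=z_i-(x_{i,\rm des},0)$.

**Definition 1** (Feasible initial conditions). An initial condition is *feasible* if all $q_i(0)$ and $q_{i,\rm des}$ lie in $\mathcal T$, and $p(0)$ and $p_{\rm des}$ lie in the same path component of $\mathcal F$.

This condition is necessary for any controller to succeed, even a centralized one that knows the obstacles.

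### 3.3 Problem Statement

**Problem 1.** Design control laws that use only the information above and achieve the following, from every feasible initial condition and for every disturbance:

1. $p(t)\in\mathcal F$, $q_i(t)\in\mathcal T$ and $\|u_i(t)\|\le\bar u_i$ for all $i$ and $t\ge0$;
2. $e_i(t)\to0$ for all $i$.

## 4. Proposed Solution

The controller has two layers. The lower layer executes short rest-to-rest moves exactly. The upper layer decides which moves to make.

### 4.1 Decentralized Control Design

The acceleration available in every direction, at rest at $x$, is

$$
\alpha_i(x)=\sup\{\rho\ge0:\ \|g_i(x)+M_i(x)a\|\le\bar u_i\ \text{ whenever }\|a\|\le\rho\},
$$

with $\sup\emptyset=-\infty$. In place of (1) we require

$$
\bar w_i<\alpha_i^*:=\inf_{x\in W\times\mathcal T}\alpha_i(x),\qquad i\in\mathcal V. \tag{4}
$$

Choose $\kappa_i\in(\bar w_i,\alpha_i^*)$ and put $\mu_i=\alpha_i^*-\kappa_i$.

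Let $t_k=kh$ be the sampling instants and let $T_p\ge h$ be any horizon. After shortening it if necessary, $T_p$ is a multiple of $h$. We divide time into *steps* of duration $T_p$. The agents share a step length $\delta>0$ such that, for all $i\ne j$,

$$
\delta\le\min\Big\{1,\frac{T_p}{3}\Big\},\quad
\delta\Big(\frac{16}{T_p^2}+\frac{3\bar c_i}{T_p}\Big)\le\mu_i,\quad
\delta<b_i-r_i,\quad \delta<d_{ij}-r_i-r_j. \tag{5}
$$

This design constant does not depend on the obstacles, the goals or the width of any passage.

Consider a step $[\tau,\tau+T_p]$ that agent $i$ begins at rest at $x_i^-=(p_i^-,q_i^-)$. Its target is $x_i^+=(p_i^+,q_i^+)$. The upper layer supplies $p_i^+$, which is $p_i^-$ by default. The orientation $q_i^+$ is obtained by advancing $q_i^-$ straight toward $q_{i,\rm des}$ by the distance $\min\{\delta,\|q_i^--q_{i,\rm des}\|\}$.

Each agent keeps a nominal state $\bar z_i$, with $\bar z_i(0)=z_i(0)$. At every $t_k\in[\tau,\tau+T_p)$ it considers the following Finite-Horizon Optimal Control Problem (FHOCP), starting from its current nominal state:

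$$
\begin{aligned}
\min_{\bar a_i(\cdot)}\ &\int_{t_k}^{t_k+T_p}F_i\big(\bar z_i(s)-(x_i^+,0),\bar a_i(s)\big)\,ds\\
\text{subject to }\ &\dot{\bar x}_i=J(\bar q_i)\bar v_i,\qquad \dot{\bar v}_i=\bar a_i,\\
&\bar x_i\in[x_i^-,x_i^+],\qquad\|\bar v_i\|\le1,\qquad\|\bar a_i+c_i(\bar z_i)\|\le\mu_i,\\
&\bar z_i(s)=(x_i^+,0)\quad\text{for }s\ge\tau+T_p.
\end{aligned}\tag{6}
$$

Here $F_i$ is a positive definite quadratic cost. Any feasible solution may be used. Until $t_{k+1}$, the nominal state follows that solution and the agent applies

$$
u_i\in g_i(x_i)+M_i(x_i)\big[\bar a_i+c_i(z_i)-\kappa_i\operatorname{Sgn}(v_i-\bar v_i)\big]. \tag{7}
$$

**Lemma 1.** Let $z_i(\tau)=\bar z_i(\tau)=(x_i^-,0)$, $x_i^\pm\in W\times\mathcal T$, $\|p_i^+-p_i^-\|\le\delta$ and $\|q_i^+-q_i^-\|\le\delta$. Then (6) is feasible at every sampling instant of the step. For every disturbance, the unique closed-loop solution on the step is $z_i=\bar z_i$, and $\|u_i\|\le\bar u_i$ along it.

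*Proof.* See Appendix A.

### 4.2 Scripts and Rehearsals

A *command* $(i,y)$ asks agent $i$ to take $p_i^+=y$. The target is a point of $\mathbb R^3$ or the symbol $\star$, which agent $i$ reads as its own goal position. The command is *valid* at $p\in\mathcal F$ if $\|y-p_i\|<\delta$ and moving $p_i$ along $[p_i,y]$, with the other agents fixed, keeps $p$ in $\mathcal F$. The reverse of a valid move is valid.

A *script* is a finite sequence of commands. It is *rational* if all its targets lie in $\mathbb Q^3\cup\{\star\}$. It *solves* the problem from $p$ if its commands are successively valid and lead to $p_{\rm des}$.

For $G\subseteq\mathcal V$ and $\mathcal O\subseteq\mathcal L$, the *relaxation* $(G,\mathcal O)$ is obtained by deleting all other agents and obstacles, together with the constraints that involve them.

**Lemma 2.**

1. Let $p\in\mathcal F$. Suppose that $G$ contains $i$ and every agent it meets, and that $\mathcal O$ contains every obstacle it detects. Then $(i,y)$ is valid if and only if it is valid in $(G,\mathcal O)$. In particular, agent $i$ can decide validity itself.
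2. For any $G$ and $\mathcal O$, the commands addressed to $G$ in a solving script form a script that solves $(G,\mathcal O)$.

**Lemma 3.** Let a path in $\mathcal F$ join $p$ to $p_{\rm des}$. Suppose that the agents travel a total distance $\Lambda$ along it, and that all inequalities (3) hold with slack at least $\varepsilon>0$. Then there is a solving script with at most $N+\Lambda/\min\{\delta/2,\varepsilon/3\}$ commands. Every solving script can be replaced by a rational one of the same length. In particular, a rational solving script exists from every point of the path component of $p_{\rm des}$.

*Proofs.* See Appendix B.

**Definition 2** (Rehearsal). A *rehearsal* has two halves. In each step of the first half, at most one agent carries out a valid command. In the second half, these steps are undone in reverse order. In a *replay*, every agent repeats its own translations from an earlier rehearsal that started at the same positions.

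Orientations play no part in rehearsals. Meetings, detections and messages are counted only at the beginnings of steps. A replay therefore has exactly the same meetings as the original.

### 4.3 Coordination with One-Bit Messages

Each agent has a *flag*, and this bit is its only message. Flags stay constant during a rehearsal or replay. At its end, every agent that met a flagged agent during it raises its own flag.

Consider the pairs $(i_0,S)$, where $i_0$ is a positive integer and $S$ is a nonempty rational script. Indices that belong to no agent are allowed and have no effect. There are countably many such pairs. Fix, once and for all, a sequence in which each pair occurs infinitely often.

**Protocol 1.** For each pair $(i_0,S)$ in turn, the agents run the following *trial*, where $n$ is the length of $S$.

1. *Recruit.* All flags are lowered, except that agent $i_0$ raises its flag if it is away from its goal position. For $m=1,\dots,n$, let $A_m$ be the current set of flagged agents and perform a rehearsal $E_m$. In its first half, $S$ is read at one command per step. A command is carried out exactly when it is addressed to a member of $A_m$ and is valid.
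2. *Veto.* The flags are reset so that the flagged agents are the members of $A_n$ that were away from their goal positions halfway through $E_n$. The agents replay $E_{n-1},\dots,E_1$, in this order.
3. *Confirm.* All flags are lowered, except that $i_0$ raises its flag if it belongs to $A_1$ and ended phase 2 unflagged. The agents replay $E_1,\dots,E_{n-1}$.
4. *Commit.* The flagged agents repeat their translations from the first half of $E_n$.

A trial always lasts $6n^2-3n$ steps, so the clock keeps the agents synchronized. An agent needs to know only whether it belongs to $A_m$ and which moves it made itself. It never needs $N$, $L$ or the goal of another agent.

**Lemma 4.** Call a trial *successful* if $A_1\ne\emptyset$ and all members of $A_n$ are at their goal positions halfway through $E_n$. At the start of phase 4, the flagged set is $A_n$ if the trial is successful, and is empty otherwise.

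*Proof.* See Appendix C.

**Theorem 1.** *Suppose that Assumptions 1–3 and the disturbance bound (4) hold. Take any sampling period, any horizon $T_p\ge h$, and $\delta$ as in (5). Then, from every feasible initial condition and for every disturbance, the controller (6)–(7) with Protocol 1 has the following properties.*

1. *Every FHOCP is feasible.*
2. *$p(t)\in\mathcal F$, $q_i(t)\in\mathcal T$ and $\|u_i(t)\|\le\bar u_i$ for all $i$ and $t\ge0$.*
3. *There is a finite time $T$, independent of the disturbance, such that $e_i(t)=0$ for all $i$ and $t\ge T$.*

*Proof.* The first two claims are proved in Appendix D and the third in Appendix E.

**Remark 1.** In [1], agents also observe the orientations of the agents in range. The flag then need not be transmitted. Before each step, insert two steps in which flagged agents turn through a small angle and back, while all others hold still. This is the known device of signaling by motion [18]. No flag is raised in trials that start at $p_{\rm des}$, so the conclusions are unchanged.

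### 4.4 A Bound on the Arrival Time

Protocol 1 is an exhaustive search and can be extremely slow. Longer messages let the agents choose their scripts. Suppose now that they know $N$ and an integer $R\ge N+L$, and that they can transmit real numbers, as in [1].

**Protocol 2.** The agents run stages $s=0,1,\dots$ with budgets $B_s=(2N+1)^s$. Each stage starts with empty memories, at positions denoted by $p^s$, and produces rehearsals $E_1,\dots,E_R$.

The *groups of level $m$* are the connected components of the graph on $\mathcal V$ whose edges are the pairs that met in $E_1,\dots,E_m$. For such a group $G$, let $\mathcal O_m(G)$ be the set of obstacles that its members detected in these rehearsals. At level $0$ the groups are singletons and these sets are empty. The *record* of agent $i$ lists $i,r_i,d_i,\mathcal N_i,p_i^s,p_{i,\rm des}$ and the obstacles it has detected in the rehearsals of the stage.

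For $m=1,\dots,R$ the agents do the following.

1. *Plan.* Each member of a group $G$ of level $m-1$ selects a rational script of length at most $B_s$ that solves $(G,\mathcal O_{m-1}(G))$ from $p^s$. It takes the first such script in a fixed enumeration that begins with the empty script. If there is none, it takes the empty script.
2. *Rehearse.* The first half of $E_m$ consists of $N$ blocks of $B_s$ steps. Group $G$ reads its script in block number $\min G$. A command is carried out exactly when it is valid.
3. *Share.* The sequence $E_1,\dots,E_m$ is replayed $N-1$ times. Agents that meet pool all the records they hold.

The stage ends with all agents repeating the first half of $E_R$.

Let $K^*$ be the length of a shortest solving script from $p(0)$. It is the number of steps needed by a central planner that knows everything and issues one command per step.

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold, and that the agents know $N$ and $R\ge N+L$ and can exchange records. Then the conclusions of Theorem 1 hold for Protocol 2, with*

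$$
T\le T_p\max\big\{13\,N^3R^2K^*,\ \lceil3\pi/\delta\rceil\big\}. \tag{8}
$$

*Moreover, $K^*\le N+\Lambda/\min\{\delta/2,\varepsilon/3\}$ for every path from $p(0)$ as in Lemma 3, including paths on which the agents move simultaneously.*

*Proof.* See Appendix F.

**Remark 2.** The bound (8) counts travel time only. The planning step is a joint motion planning problem for a group, and no bound on its computational cost is claimed.

### 4.5 Sampled Feedback

If each agent measures its state only at the instants $t_k$, we replace (7) on $[t_k,t_{k+1})$ by

$$
\begin{aligned}
u_i&=g_i(\bar x_i)+M_i(\bar x_i)\big[\bar a_i+c_i(\bar z_i)-\kappa_i\nu_{i,k}\big],\qquad \nu_{i,k}\in\operatorname{Sgn}(\sigma_i(t_k)),\\
\sigma_i&=v_i-J^{-1}(q_i)\big[\dot{\bar x}_i-(x_i-\bar x_i)\big].
\end{aligned}\tag{9}
$$

**Corollary 1.** *Let the hypotheses of Theorem 1 or 2 hold, and let the agents also transmit their nominal positions. Fix $T_p$, $\delta$ and a feasible initial condition. There are $\Gamma,h_0>0$ such that the following holds whenever $h\le h_0$ and $T_p/h$ is an integer. Apply (9), and run the corresponding protocol on the nominal positions, with $r_i+\Gamma h$, $d_i-2\Gamma h$ and $b_i-\Gamma h$ in place of $r_i$, $d_i$ and $b_i$. Then claims 1 and 2 of Theorem 1 hold, and $\|e_i(t)\|\le\Gamma h$ for all $i$ after a finite time.*

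*Proof.* See Appendix G.

The constant $\Gamma$ does not depend on the obstacles, whereas $h_0$ depends on the available clearance.

## 5. Sharpness of the Hypotheses

**Proposition 1.** *If $\bar w_i>\alpha_i(x_{i,\rm des})$, there is a constant admissible disturbance under which no admissible input gives $e_i(t)\to0$.*

For a rigid body in uniform gravity, $M_i=\operatorname{diag}(m_iI_3,\mathcal I_i(q))$ and $g_i=(0,0,m_ig_0,0,0,0)$, where $\mathcal I_i(q)$ is orthogonally similar to a fixed matrix. Then $\alpha_i$ is constant, so (4) is necessary apart from the case of equality. For example, if $\|\mathcal I_i\|\le m_i$, condition (4) reads $\bar w_i<\bar u_i/m_i-g_0$.

The formulation in [1] also permits one-way links. It requires $\|p_i-p_j\|<d_i$ for every $j$ initially within range of $i$, even if $j$ cannot sense $i$. In that generality the problem has no solution.

**Proposition 2.** *If one-way links are allowed, there is a family of feasible three-agent instances, satisfying all other hypotheses of Theorem 1, such that every deterministic controller obeying Assumption 2 fails on one of them. This holds with zero disturbance and messages of any length.*

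*Proofs.* See Appendix H.

## 6. Conclusions

For fully actuated agents with mutual links and enough actuation to dominate the disturbance, local information suffices to reach every goal that a centralized controller could reach. One-bit messages are enough, and longer messages give a polynomial overhead in travel time over centralized sequential motion. The results rely on a common clock and exact measurements. They do not cover underactuated vehicles, and they establish arrival rather than Lyapunov stability of the goal. Asynchronous operation and the best exponents in (8) remain open.

## Appendix A. Proofs of Property 1 and Lemma 1

*Property 1.* The eigenvalues of $H^\top H$ are $1$ and $1\pm\sin\theta$, which gives the first bound. The matrices $\partial_\phi H$ and $\partial_\theta H$ have orthogonal columns of norm at most $1$. Hence $\|\dot H\|\le|\dot\phi|+|\dot\theta|\le\sqrt2\|\dot q\|$. The second bound follows because $(\frac d{dt}J^{-1})\dot x=(0,\dot H\dot q)$. ∎

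*Lemma 1.* We drop the index $i$. Let $\beta(\xi)=3\xi^2-2\xi^3$, so that $|\beta'|\le3/2$ and $|\beta''|\le6$ on $[0,1]$. Put

$$
\bar x(s)=x^-+\beta\Big(\frac{s-\tau}{T_p}\Big)(x^+-x^-),\qquad\bar v=J^{-1}(\bar q)\dot{\bar x}.
$$

This motion follows the required segment and starts and ends at rest. Since $\|x^+-x^-\|\le\sqrt2\delta$, Property 1 and (5) give

$$
\|\bar v\|\le\frac{3\delta}{T_p}\le1,\qquad
\|\dot{\bar v}\|\le\frac{12\delta}{T_p^2}+\sqrt2\Big(\frac{3\delta}{2T_p}\Big)^2\le\frac{16\delta}{T_p^2}.
$$

Assumption 1 and (5) now give $\|\dot{\bar v}+c(\bar z)\|\le\mu$. Thus (6) is feasible at $\tau$. At each later sampling instant of the step, the tail of the previous solution, extended at rest, is feasible.

Under (7), the difference $\tilde v=v-\bar v$ satisfies $\dot{\tilde v}\in w-\kappa\operatorname{Sgn}(\tilde v)$. Hence, almost everywhere,

$$
\tfrac12\tfrac{d}{dt}\|\tilde v\|^2\le(\bar w-\kappa)\|\tilde v\|\le0.
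$$

Since $\tilde v(\tau)=0$, we get $v=\bar v$. Then $x=\bar x$, by uniqueness for $\dot x=J(q)\bar v(t)$. Conversely, $z=\bar z$ is a solution because $w/\kappa\in\operatorname{Sgn}(0)$. Along it, the bracket in (7) has norm at most $\mu+\kappa=\alpha^*$, so $\|u\|\le\bar u$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* Deleting constraints preserves validity. This proves claim 2 and one direction of claim 1.

For the other direction, let $(i,y)$ be valid in $(G,\mathcal O)$ and take $y'\in[p_i,y]$. Constraints that do not involve $i$ are unaffected by the move. An agent $j\notin G$ does not meet $i$, so by (3) it is not a neighbor of $i$. Also,

$$
\|y'-p_j\|>d_{ij}-\delta>r_i+r_j.
$$

An obstacle $\ell\notin\mathcal O$ is not detected, so

$$
\|y'-o_\ell\|>b_i+r_{O_\ell}-\delta>r_i+r_{O_\ell}.
$$

Thus all deleted constraints hold during the move. Agent $i$ need only check the workspace constraint and its own constraints with the agents it meets and the obstacles it detects. ∎

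*Lemma 3.* Write the path as $\gamma=(\gamma_1,\dots,\gamma_N)$ and put $\eta=\min\{\delta/2,\varepsilon/3\}$. Cut each $\gamma_i$, of length $\Lambda_i$, into $\lceil\Lambda_i/\eta\rceil$ consecutive arcs of length at most $\eta$. For each arc, form the command that sends agent $i$ to its endpoint. Order all commands by the path parameter at which their arcs end, breaking ties by agent index.

During a command with parameter $\xi$, every agent $j$ is within $\eta$ of $\gamma_j(\xi)$. Indeed, the moving agent is on a chord of length at most $\eta$ ending at that point. Any other agent is at the start of an arc containing $\gamma_j(\xi)$, or has finished its path. Each distance in (3) therefore differs from its value at $\gamma(\xi)$ by at most $2\eta<\varepsilon$. Since $\eta<\delta$, all commands are valid. There are at most $N+\Lambda/\eta$ of them.

In any solving script, the last target of each commanded agent is its goal and can be written as $\star$. Validity of the whole script is an open condition on the remaining targets, because $\mathcal F$ is open, segments are compact and the step bound is strict. These targets can therefore be made rational.

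Finally, two points in one path component of the open set $\mathcal F$ are joined by a polygonal path. Its slack is positive by compactness. ∎

## Appendix C. Proof of Lemma 4

If $A_1=\emptyset$, no flag is raised during the trial. Assume that $A_1=\{i_0\}$. By construction, $A_{m+1}$ consists of $A_m$ and the agents that meet a member of $A_m$ in $E_m$.

Suppose that the trial is not successful. Then a member of $A_n$ is flagged at the start of phase 2. If some $j\in A_{m+1}$ is flagged before the replay of $E_m$, then either $j\in A_m$ or $j$ meets a member of $A_m$ in that replay. In both cases a member of $A_m$ is flagged afterwards. By downward induction, $i_0$ ends phase 2 flagged. No flag is then raised in phase 3.

Suppose that the trial is successful. No flag is raised in phase 2, so phase 3 starts with flagged set $A_1$. The replay of $E_m$ changes the flagged set from $A_m$ to $A_{m+1}$. Phase 3 therefore ends with flagged set $A_n$. ∎

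## Appendix D. Feasibility Analysis

We show by induction on the steps that at most one agent translates in each step, and that its move is valid. As long as this holds, Lemma 1 shows that all moves are executed exactly and end at rest.

In the first half of a new rehearsal, one command is read per step, and the addressed agent tests it by Lemma 2. The second half traverses the same positions backward, so its moves are valid. A replay starts at the same positions as the original and repeats its moves. By Lemma 4, phase 4 contains either no translation or the entire first half of $E_n$, since only members of $A_n$ translate in $E_n$. This completes the induction.

Hence $p(t)\in\mathcal F$ for all $t$. Each orientation stays on $[q_i(0),q_{i,\rm des}]\subset\mathcal T$. Lemma 1 gives the input bounds and the feasibility of every FHOCP. ∎

## Appendix E. Convergence Analysis

An unsuccessful trial ends at the positions where it began. A successful trial places all members of $A_n$ at their goals and leaves the other agents in place. Its initiator $i_0\in A_n$ began away from its goal, so the number of agents at their goals increases. There are therefore at most $N$ successful trials, and from some point on all trials start at the same positions $p^\circ$.

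Suppose that $p^\circ_{i_0}\ne p_{i_0,\rm des}$ for some $i_0$. By Appendix D, $p^\circ$ lies in the path component of $p(0)$, which contains $p_{\rm des}$. Lemma 3 gives a rational script $S$ that solves the problem from $p^\circ$. By appending commands $(1,\star)$, we may assume that its length $n$ is at least $N$. Consider an occurrence of $(i_0,S)$ after all successful trials.

Let $A_{n+1}$ be the flagged set at the end of phase 1. The sets $A_m$ increase, $|A_1|=1$, and each is obtained from the previous one by the same map. Once two consecutive sets agree, the sequence is constant. Since $n\ge N$, it follows that $A_{n+1}=A_n$. Thus no member of $A_n$ meets a nonmember in $E_n$.

By Lemma 2(2), the commands addressed to $A_n$ solve the relaxation $(A_n,\mathcal L)$. By Lemma 2(1) and induction on these commands, each is valid in $E_n$ and is carried out. The trial is therefore successful, a contradiction.

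Hence $p^\circ=p_{\rm des}$. In all trials starting there, $A_1=\emptyset$ and no agent translates. The orientations reach their goals within the first $\lceil3\pi/\delta\rceil$ steps. After both events, the segment in (6) is a single point, so $e_i=0$ for all later times. By Lemma 1, the sequence of moves does not depend on the disturbance. ∎

## Appendix F. Proof of Theorem 2

**Consistency and safety.** Each pass through $E_1,\dots,E_m$ transmits records in both directions along every edge of the level-$m$ graph, and along no other pair. After $N-1$ passes, every agent holds exactly the current records of its group. By induction on $m$, the members of a group select the same script and the same block. Different groups use different blocks, so at most one agent translates per step. The argument of Appendix D gives claims 1 and 2 of Theorem 1.

**The groups stop changing.** Fix a stage. Call a group $G$ of level $m\ge1$ *old* if it is also a group of level $m-1$ and $\mathcal O_m(G)=\mathcal O_{m-1}(G)$. Otherwise call it *new*. We claim that every new group of level $m$ satisfies

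$$
|G|+|\mathcal O_m(G)|\ge m+1. \tag{10}
$$

For $m=1$, a new group has at least two members or has detected an obstacle, so (10) holds.

Let $m\ge2$, and suppose that all groups of level $m-1$ contained in $G$ are old. They then use the same scripts and blocks in $E_{m-1}$ and $E_m$. Since $G$ is a component of the level-$m$ graph, none of its members meets a nonmember in either rehearsal. By Lemma 2(1), applied to $(G,\mathcal L)$, and induction on the steps, the members of $G$ move identically in the two rehearsals. Thus $E_m$ gives them no new meeting and no new obstacle, and $G$ is old.

A new group $G$ of level $m$ therefore contains a new group $G'$ of level $m-1$. We have $G'\subseteq G$ and $\mathcal O_{m-1}(G')\subseteq\mathcal O_m(G)$. At least one inclusion is strict because $G$ is new. This proves (10) by induction. Its left side is at most $N+L\le R$, so every group of level $R$ is old.

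**A sufficient budget gives arrival.** Suppose that a solving script from $p^s$ has length at most $B_s$. By Lemmas 3 and 2(2), every group finds a script for its relaxation. In $E_R$, no group meets a nonmember or detects an obstacle missing from its relaxation. By Lemma 2(1), all commands are carried out, so the stage ends at $p_{\rm des}$. In later stages every group selects the empty script, and no agent translates.

**Some budget is sufficient.** If $K^*=0$, no agent ever translates. Assume that $K^*\ge1$. The net displacement in stage $s'$ is produced by at most $NB_{s'}$ valid moves. Undoing these moves for all $s'<s$, in reverse order, leads from $p^s$ to $p(0)$. There is therefore a solving script from $p^s$ of length at most

$$
K^*+N\sum_{s'<s}B_{s'}=K^*+\frac{B_s-1}{2}.
$$

The first stage $s$ with $B_s\ge2K^*$ thus ends at $p_{\rm des}$. Since $B_0=1$, this stage has $s\ge1$ and $B_s<2(2N+1)K^*$.

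**Duration.** A stage with budget $B$ lasts

$$
NB+\sum_{m=1}^R2NB\big(1+(N-1)m\big)\le NB+N^2R(R+1)B\le2N^2R^2B
$$

steps. The number of steps up to the end of stage $s$ is at most

$$
2N^2R^2\cdot\frac{2N+1}{2N}B_s\le2N(2N+1)^2R^2K^*\le13N^3R^2K^*,
$$

where we used $N\ge2$. The orientations arrive within the first $\lceil3\pi/\delta\rceil$ steps, which proves (8). The bound on $K^*$ is Lemma 3. ∎

## Appendix G. Proof of Corollary 1

We drop the index $i$. The input bound holds because (9) is evaluated at the nominal state and its bracket has norm at most $\mu+\kappa$. The nominal variables stay in the compact set defined by

$$
\bar p\in W,\qquad\bar q\in[q(0),q_{\rm des}],\qquad\|\bar v\|\le1,\qquad\|\bar a\|\le\mu+\bar c.
$$

Put $\tilde x=x-\bar x$ and $Y=J^{-1}(q)[J(\bar q)\bar v-\tilde x]-\bar v$. Then

$$
\sigma=v-\bar v-Y,\qquad\dot{\tilde x}=-\tilde x+J(q)\sigma. \tag{11}
$$

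The function $Y$ is smooth and vanishes whenever $x=\bar x$. Its time derivative is therefore a smooth function of $(z,\bar z,\bar a)$ that vanishes whenever $z=\bar z$. By (2), (9) and Assumption 1, there are $C,\rho_0>0$, independent of $h$, such that $\|z-\bar z\|\le\rho_0$ implies $q\in\mathcal T$ and

$$
\|J(q)\|\le C,\qquad\|Y\|\le C\|\tilde x\|,\qquad\|\dot\sigma+\kappa\nu_k\|\le\bar w+C\|z-\bar z\|.
$$

Reduce $\rho_0$ so that $\bar w+C\rho_0\le\kappa$. While $\|z-\bar z\|\le\rho_0$, we have for $0\le t\le h$

$$
\|\sigma(t_k+t)\|\le\big|\,\|\sigma(t_k)\|-\kappa t\,\big|+\kappa t\le\max\{\|\sigma(t_k)\|,2\kappa h\}.
$$

Since $z(0)=\bar z(0)$, this gives $\|\sigma\|\le2\kappa h$. By (11), $\|\tilde x\|\le2C\kappa h$ and $\|v-\bar v\|\le2(1+C^2)\kappa h$. Let $\Gamma$ be the largest value of $2\kappa(1+C+C^2)$ over the agents. If $\Gamma h<\rho_0$ for every agent, the deviation never reaches $\rho_0$. Hence $\|z_i-\bar z_i\|\le\Gamma h$ at all times.

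Choose $h_0$ small enough that, in addition, the modified radii and ranges satisfy Assumption 2 and (5), and some path from $p(0)$ to $p_{\rm des}$ has slack greater than $2\Gamma h_0$. The modified nominal instance is then feasible. Every agent or obstacle within its reduced nominal range is within the true range, so the protocol has the data it needs. Theorem 1 or 2 applies to the nominal motion. The triangle inequality gives (3) for the true motion, and $\|e_i\|\le\Gamma h$ after the nominal arrival. ∎

## Appendix H. Proofs of Propositions 1 and 2

*Proposition 1.* There is $a_0$ with $\|a_0\|\le\bar w_i$ and $\|g_i+M_ia_0\|>\bar u_i$ at $x_{i,\rm des}$. Take $w_i=-a_0$. At the goal state, the possible values of $\dot v_i$ form the compact convex set

$$
\{M_i^{-1}(u-g_i)-a_0:\ \|u\|\le\bar u_i\},
$$

which does not contain $0$. By separation and continuity, there are a vector $\nu$ and a number $\gamma>0$ such that $\nu^\top\dot v_i\ge\gamma$ for all admissible inputs whenever $\|e_i\|$ is small enough. If $e_i(t)\to0$, then $\nu^\top v_i(t)\to\infty$, a contradiction. ∎

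*Proposition 2.* Take any dynamics satisfying Assumption 1 and (4), and let

$$
W=\mathcal B(0,300),\qquad r_i=1,\qquad b_i=2,\qquad d_1=d_2=3,\qquad d_3=205.
$$

Place an obstacle of radius $20$ at the origin. Agents 1 and 2 start at $(-30,0,0)$ and $(-32.5,0,0)$, and their goals are these points shifted by $(62.5,0,0)$. All initial and goal orientations are zero.

The family is indexed by unit vectors $\nu$ with first coordinate zero. Agent 3 has start and goal $200\nu$. Six obstacles of radius $1$ are centered at distance $2.2$ from this point, in the positive and negative coordinate directions. The initial ranges give $\mathcal N_1=\{2\}$, $\mathcal N_2=\{1\}$ and $\mathcal N_3=\{1,2\}$.

Each instance is feasible. Translate agents 1 and 2 together by $25\nu$, then by $(62.5,0,0)$, then by $-25\nu$. They stay at distance at least $25$ from the origin, and at distance between $175$ and $203$ from agent 3.

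In any collision-free motion, agent 3 stays within distance $1$ of its start. Indeed, a point at distance exactly $1$ from $200\nu$ has squared distance at most $1+2.2^2-4.4/\sqrt3<4$ from one of the six centers.

Suppose that a deterministic controller succeeds for every $\nu$, with zero disturbance. In one of these runs, let $t^*$ be the first time at which $p_1$ has first coordinate zero or norm $100$. This time is finite, since agent 1 converges to its goal. While $\|p_1\|\le100$, agents 1 and 2 sense neither agent 3 nor its six obstacles. Their motion on $[0,t^*]$ is therefore the same for all $\nu$.

Let $y$ be the projection of $p_1(t^*)$ onto the plane of zero first coordinate, and choose $\nu$ with $\nu^\top y=-\|y\|$. Then

$$
\|p_1(t^*)-200\nu\|^2=\|p_1(t^*)\|^2+400\|y\|+200^2.
$$

Either $\|p_1(t^*)\|=100$, or $p_1(t^*)=y$ and $\|y\|>21$ because of the central obstacle. In both cases the right side exceeds $221^2$. Hence $\|p_1(t^*)-p_3(t^*)\|>220>d_3$, so a required link is broken. ∎
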